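# Strong Convergence of Preconditioned Douglas-Rachford Splitting Methods for Saddle-Point Problems with Balanced Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredies and Sun proved that their preconditioned Douglas-Rachford iteration converges weakly in Hilbert space whenever a saddle point exists. We show that the same iteration converges in norm if both functionals are *balanced* at one saddle point. This means that their Bregman functions locally satisfy, up to a constant, the Fenchel-Young inequality with the sign of the pairing reversed. Neither strong convexity nor an error bound is needed. We also prove a converse for functionals coupled with infinitely many unpenalized primal and dual variables. In that setting, for semialgebraic functionals of finitely many variables and for $\ell^1$-type norms with weights bounded away from zero, balancedness is equivalent to strong convergence for all coupling operators. Finally, assuming that a saddle point exists, we obtain strong convergence for least-squares problems with total-variation-type penalties for almost all such weights. For total-variation denoising on $\mathbf Z^d$, $d\ge2$, with primal preconditioning, we obtain it for all such weights.

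**Key words.** Saddle-point problems, Douglas-Rachford splitting, strong convergence, Bregman distance, strict complementarity.

**AMS subject classifications.** 65K10, 47H05, 49K35, 90C25.

## 1. Introduction

Douglas-Rachford splitting finds a zero of the sum of two maximal monotone operators by evaluating their resolvents separately. If a zero exists, it converges for every step-size [20], but in infinite dimensions the convergence is in general only weak. We ask when it is strong for the saddle-point problem

$$\min_{x\in X}\max_{y\in Y}\ \langle Kx,y\rangle+F(x)-G(y).\tag{1.1}$$

Throughout, $K:X\to Y$ is a bounded linear operator between real Hilbert spaces, and $F$, $G$ are proper, convex and lower semi-continuous. Saddle points are the solutions of

$$-K^*y\in\partial F(x),\qquad Kx\in\partial G(y).\tag{1.2}$$

Bredies and Sun [8] split (1.2) into a subdifferential and a skew part, and replaced the resulting linear solve by a preconditioning step. Their main result [8, Theorem 2.3] gives weak convergence as soon as (1.2) is solvable.

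Strong convergence requires an additional hypothesis. For $K=0$ the method contains the proximal point algorithm, so Güler's counterexample [17] applies. Further counterexamples for Douglas-Rachford splitting are given in [11] and, for two normal cones, in [12]. On the positive side, strong convergence is known under uniform or strong monotonicity [3, 6], and Bauschke, Moursi, Singh and Wang [4] proved it for preconditioned proximal point methods with linear relations. It can also be enforced by changing the algorithm [5]. These results do not cover the unmodified iteration for a total-variation penalty.

This paper gives a condition on $F$ and $G$ which yields strong convergence without any assumption on the range of $K$, and examines how far it is necessary. The condition involves a modulus $\Gamma(t)$ which measures the asymmetry of a convex functional at a point and a subgradient.

- If $\Gamma(t)=O(t)$ for $F$ and $G$ at one saddle point, then the convergence in [8, Theorem 2.3] is strong, for all step-sizes and preconditioners admitted there (Theorem 2.3). Convex polynomials and $L^p$ powers with $1<p<\infty$ satisfy the condition everywhere. Norms of $\ell^1$ type satisfy it exactly under strict complementarity.
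- Suppose that a functional is degenerate at the point in question, or that $\Gamma(t)\ge t\exp(|\log t|^{3/4})$ for all small $t$. Then it can be coupled with unpenalized variables through a compact $K$ so that neither the primal nor the dual iterates converge strongly (Theorem 3.1).
- For semialgebraic functionals of finitely many variables, for indicator functionals with zero multiplier and for $\ell^1$-type norms, one of these two cases always occurs, so the criterion is exact (Theorem 3.6, Proposition 4.1).

Symmetry is a classical source of strong convergence. Bruck [10] used it for gradient flows of even functionals, and Baillon, Bruck and Reich [2] for odd non-expansive mappings. Brézis and Browder [9], Gripenberg [16] and Okochi [21] relaxed exact symmetry to inequalities. The telescoping argument in the proof of Theorem 2.3 comes from this line of work. What we add there is a local, self-dual condition on each functional separately, which survives skew coupling and preconditioning. The converse uses successive quarter turns, an idea of Baillon [1] and Hundal [18]. They design the nonlinearity to produce the turns. Here the nonlinearity is prescribed, and only the linear operator can be chosen.

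Section 2 proves the convergence theorem and gives examples of balanced functionals. Section 3 treats the converse. Section 4 applies the results to total-variation problems, and Section 5 states what remains open.

## 2. The preconditioned Douglas-Rachford iteration and its strong convergence

### 2.1. The iteration and the asymmetry modulus

Let $\sigma>0$ and assume that

$$N_1:X\to X,\quad N_2:Y\to Y\quad\text{are bounded and self-adjoint},\qquad N_1\ge I,\quad N_2\ge I.\tag{2.1}$$

For $z=(x,y)\in\mathcal H=X\times Y$ put

$$\Phi(z)=F(x)+G(y),\qquad Bz=(K^*y,-Kx),\qquad Nz=(N_1x,N_2y),\qquad D=N-I.$$

The iteration [8, (2.11)] acts on $u=(z,\bar z)\in\mathcal H\times\mathcal H$ by

$$\begin{cases}(N+\sigma B)z^{k+1}=Dz^k+\bar z^k,\\ \bar z^{k+1}=\bar z^k+(I+\sigma\partial\Phi)^{-1}[2z^{k+1}-\bar z^k]-z^{k+1}.\end{cases}\tag{2.2}$$

We write $u^{k+1}=\mathcal Tu^k$. The choice $N_2=I$ gives the PDR method of [8] with an arbitrary feasible preconditioner. We use the norm and the semi-norm

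$$\|z\|_N^2=\langle Nz,z\rangle\ge\|z\|^2,\qquad \|u\|_{\mathcal M}^2=\langle Dz,z\rangle+\|\bar z\|^2.$$

The fixed points of $\mathcal T$ are the pairs $u^*=(z^*,z^*+\sigma Bz^*)$ in which $z^*$ is a saddle point.

**Theorem 2.1** ([8, Theorem 2.3]). *If (2.1) holds and (1.1) has a saddle point, then $\{u^k\}$ converges weakly to a fixed point of $\mathcal T$.*

For $\xi\in\partial F(x)$, the *Bregman function* of $F$ at $(x,\xi)$ and its conjugate are

$$f(a)=F(x+a)-F(x)-\langle\xi,a\rangle,\qquad f^*(b)=F^*(\xi+b)-F^*(\xi)-\langle x,b\rangle.$$

Both are convex and non-negative, and both vanish at $0$. Hence $f(\lambda a)\le\lambda f(a)$ for $\lambda\in\,]0,1]$, and likewise for $f^*$. The Fenchel-Young inequality bounds $\langle a,b\rangle$ from above by $f(a)+f^*(b)$. Our condition is a corresponding bound from below.

**Definition 2.2.** The *asymmetry modulus* of $F$ at $(x,\xi)$ is

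$$\Gamma(t)=\sup\{-\langle a,b\rangle:\ \|a\|\le1,\ \|b\|\le1,\ f(a)\le t,\ f^*(b)\le t\},\qquad t>0.$$

We call $F$ *balanced* at $(x,\xi)$, with constant $\kappa>0$, if $\Gamma(t)\le\kappa t$ for all $t>0$.

Since $0\le\Gamma\le1$, balancedness is the same as $\Gamma(t)=O(t)$ for $t\to0$.

### 2.2. Strong convergence for saddle-point problems

**Theorem 2.3.** *Let (2.1) hold. Suppose that (1.1) has a saddle point $z^*=(x^*,y^*)$ such that $F$ is balanced at $(x^*,-K^*y^*)$ and $G$ is balanced at $(y^*,Kx^*)$, both with constant $\kappa$. Then, for every $u^0$, the iteration (2.2) converges strongly to a fixed point $u^\infty$, whose first component is a saddle point. Moreover,*

$$\|u^k-u^\infty\|_{\mathcal M}^2\le(2+\kappa R)\big(\|u^k-u^*\|_{\mathcal M}^2-\|u^\infty-u^*\|_{\mathcal M}^2\big),\tag{2.3}$$

*where $u^*=(z^*,z^*+\sigma Bz^*)$, $\rho=\|u^0-u^*\|_{\mathcal M}$ and $R=\max\{1,3\rho,2\rho/\sigma\}$.*

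**Remark 2.4.** The limit may differ from $u^*$, and no condition is imposed at the limit. The proof also applies if $K$ is only closed and densely defined, with saddle points understood as solutions of (1.2). Indeed, $B$ is then skew-adjoint, $N+\sigma B$ has a bounded inverse, and Lemma 2.7 below holds for $z'\in\operatorname{dom}B$.

Three lemmas prepare the proof.

**Lemma 2.5.** *If $F$ is balanced with constant $\kappa$ and $R\ge1$, then*

$$-\langle a,b\rangle\le C\big(f(a)+f^*(b)\big)\qquad\text{for }\|a\|,\|b\|\le R\tag{2.4}$$

*with $C=\kappa R$. Conversely, if (2.4) holds for some $C,R>0$, then $F$ is balanced.*

*Proof.* Let $t>f(a)+f^*(b)$. The pair $(a/R,b/R)$ is admissible for $\Gamma(t/R)$, so $-\langle a,b\rangle\le R^2\Gamma(t/R)\le\kappa Rt$. For the converse we may assume $R\le1$. Applying (2.4) to $(Ra,Rb)$, with $a,b$ in the unit ball, gives $\Gamma(t)\le2Ct/R$. ∎

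**Lemma 2.6.** *Let $u^*$ be a fixed point, and let $\phi$ be the Bregman function of $\Phi$ at $(z^*,-Bz^*)$. Then $\{u^k-u^*\}$ satisfies (2.2) with $\phi$ in place of $\Phi$.*

*Proof.* The first equation of (2.2) is linear and is satisfied by $u^*$. For the second, $\partial\phi(a)=\partial\Phi(z^*+a)+Bz^*$ and $2z^*-\bar z^*=z^*-\sigma Bz^*$ imply

$$(I+\sigma\partial\Phi)^{-1}[2z^*-\bar z^*+w]=z^*+(I+\sigma\partial\phi)^{-1}[w].\qquad∎$$

We call the problem with $\Phi=\phi$ and $u^*=0$ the *normalized* problem. The next lemma refines [8, Lemma 2.5] to an identity which holds for arbitrary pairs.

**Lemma 2.7.** *For $u=(z,\bar z)$ and $u'=(z',\bar z')$ define*

$$p=z'+\bar z'-\bar z,\qquad q=\sigma^{-1}(z'-\bar z'),\qquad\delta=(N+\sigma B)z'-Dz-\bar z.\tag{2.5}$$

*Then $u'=\mathcal Tu$ if and only if $\delta=0$ and $q\in\partial\Phi(p)$. In all cases,*

$$\|u\|_{\mathcal M}^2-\|u'\|_{\mathcal M}^2=\|u-u'\|_{\mathcal M}^2+2\sigma\langle p,q\rangle-2\langle\delta,z'\rangle,\tag{2.6}$$

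$$\|z'\|_N\le\|u\|_{\mathcal M}+\|\delta\|.\tag{2.7}$$

*Proof.* The first claim follows from $p+\sigma q=2z'-\bar z$. The definitions also give

$$\bar z-\bar z'=z'-p,\qquad D(z-z')=\sigma(Bz'+q)+p-z'-\delta.\tag{2.8}$$

Pair the first equation with $\bar z'=z'-\sigma q$ and the second with $z'$. Since $\langle Bz',z'\rangle=0$, the sum is $\langle u-u',u'\rangle_{\mathcal M}=\sigma\langle p,q\rangle-\langle\delta,z'\rangle$, which is equivalent to (2.6).

Finally, $\|z'\|_N^2=\langle u,(z',z')\rangle_{\mathcal M}+\langle\delta,z'\rangle$ and $\|(z',z')\|_{\mathcal M}=\|z'\|_N$. The Cauchy-Schwarz inequality gives (2.7). ∎

The quantities (2.5) are linear in $(u,u')$, so the lemma can be applied to the difference of two steps. This shows that $\mathcal T$ is non-expansive for $\|\cdot\|_{\mathcal M}$, and that

$$\|\mathcal Tu^1-\mathcal Tu^2\|\le\sqrt2\,\|u^1-u^2\|_{\mathcal M}.\tag{2.9}$$

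*Proof of Theorem 2.3.* Pass to the normalized problem. For $k\ge1$ let $p^k,q^k$ belong to the pair $(u^{k-1},u^k)$. Since $q^k\in\partial\phi(p^k)$, we have $d_k:=\langle p^k,q^k\rangle=\phi(p^k)+\phi^*(q^k)\ge0$. By (2.6),

$$\epsilon_k:=\|u^{k-1}\|_{\mathcal M}^2-\|u^k\|_{\mathcal M}^2=\|u^{k-1}-u^k\|_{\mathcal M}^2+2\sigma d_k,\qquad\sum_{k\ge1}\epsilon_k\le\rho^2.\tag{2.10}$$

In particular $\|u^k\|_{\mathcal M}\le\rho$. Then (2.7) and (2.5) give $\|p^k\|,\|q^k\|\le R$.

Adding the inequalities (2.4) for $F$ and $G$ shows that $\phi$ satisfies (2.4) with $C=\kappa R$. We use this for $(p^k,q^l)$ and $(p^l,q^k)$ and obtain

$$\langle p^k-p^l,q^k-q^l\rangle\le(1+\kappa R)(d_k+d_l).$$

Now apply (2.6) to the difference of steps $k$ and $l$:

$$\begin{aligned}\|u^{k-1}-u^{l-1}\|_{\mathcal M}^2-\|u^k-u^l\|_{\mathcal M}^2&\le2\|u^{k-1}-u^k\|_{\mathcal M}^2+2\|u^{l-1}-u^l\|_{\mathcal M}^2+2\sigma(1+\kappa R)(d_k+d_l)\\&\le(2+\kappa R)(\epsilon_k+\epsilon_l).\end{aligned}$$

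Sum this inequality over the index pairs $(k+i,l+i)$, $i\ge1$. For fixed $k$ and $l$, (2.10) implies $\|u^{k+i}-u^{l+i}\|_{\mathcal M}\to0$ as $i\to\infty$. Therefore

$$\|u^k-u^l\|_{\mathcal M}^2\le(2+\kappa R)\Big(\sum_{i>k}\epsilon_i+\sum_{i>l}\epsilon_i\Big).$$

By (2.9), $\{u^k\}$ is a Cauchy sequence in norm, and its limit is a fixed point. Letting $l\to\infty$ gives (2.3). ∎

### 2.3. Balanced functionals

We call $F$ *quasi-even* at $(x,\xi)$ if there is $\tau\in\,]0,1]$ such that $f(-\tau a)\le f(a)$ for $\|a\|\le\tau$. This is a local version, for Bregman functions, of Okochi's condition [21]. By convexity it persists when $\tau$ is decreased, and it holds whenever $f(-a)\le Cf(a)$ near $0$.

**Proposition 2.8.**

(i) *$F$ is balanced at $(x,\xi)$ if and only if $F^*$ is balanced at $(\xi,x)$.*

(ii) *A separable sum $F_0(x_0)+F_1(x_1)$ is balanced wherever both summands are.*

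(iii) *If $F$ is quasi-even at $(x,\xi)$, then it is balanced there.*

(iv) *Let $F=\sum_{i=1}^mF_i(L_i\,\cdot-c_i)$ with bounded linear $L_i$. If each $F_i$ is quasi-even at $(L_ix-c_i,\xi_i)$, then $F$ is quasi-even at $(x,\sum_iL_i^*\xi_i)$.*

*Proof.* The modulus is symmetric in $f$ and $f^*$, which gives (i). For (ii), add the inequalities (2.4). For (iii), let $\|a\|\le\tau$. Then

$$-\tau\langle a,b\rangle\le f(-\tau a)+f^*(b)\le f(a)+f^*(b),$$

so Lemma 2.5 applies. For (iv), note that $f=\sum_if_i\circ L_i$. ∎

**Example 2.9.** Linear-quadratic functionals and indicator functionals of closed affine subspaces have even Bregman functions, so they are balanced everywhere. Every even functional is balanced at $(0,0)$. In particular, Theorem 2.3 contains the case in which $\partial F$ and $\partial G$ are linear relations, where strong convergence is known from [2, 4].

**Example 2.10.** A continuous convex polynomial of degree $m$ is quasi-even everywhere. Indeed, $t\mapsto f(ta)$ is a polynomial of degree at most $m$, with values in $[0,f(a)]$ on $[0,1]$. Equivalence of norms on such polynomials gives $f(-a)\le C_mf(a)$.

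**Example 2.11.** Let $1<p<\infty$, let $\mu$ be $\sigma$-finite, and let $F(x)=\int|x|^p\,d\mu$ on $L^2(\mu;\mathbf R^d)$. Wherever $F$ has a subgradient,

$$f(a)=\int\chi(x,a)\,d\mu,\qquad\chi(x,a)=|x+a|^p-|x|^p-p|x|^{p-2}x\cdot a.$$

The quotient $\chi(x,-a)/\chi(x,a)$ is continuous for $a\ne0$ and homogeneous of degree zero. By Taylor's formula it tends to $1$ as $|a|/|x|\to0$. Hence it is bounded, and $F$ is quasi-even everywhere.

For a convex set $C$, the *intrinsic core* $\operatorname{icr}C$ consists of those $c\in C$ such that, for each $c'\in C$, one has $c-t(c'-c)\in C$ for some $t>0$.

**Example 2.12.** If $C$ is closed and convex and $x\in\operatorname{icr}C$, then the indicator functional $\mathcal I_C$ is quasi-even at $(x,0)$. To see this, let $x=0$ and suppose the contrary. Then there are $c_n\in C$ with $\|c_n\|\le1$ and $-4^{-n}c_n\notin C$. Both $c=\sum_{n\ge1}2^{-n}c_n$ and $c-2^{-n}c_n$ lie in $C$, and $-tc\in C$ for some $t\in\,]0,1]$. Thus

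$$-t2^{-n-1}c_n=\tfrac12(-tc)+\tfrac12t(c-2^{-n}c_n)\in C,$$

which is a contradiction for large $n$.

Consequently, for $F=\mathcal I_{C_1}$ and $G=\mathcal I_{C_2}^*$, the iteration converges strongly as soon as some $x\in\operatorname{icr}C_1$ satisfies $Kx\in\operatorname{icr}C_2$.

## 3. Unbalanced functionals

Let $F_0$ be proper, convex and lower semi-continuous on a Hilbert space $X_0$. Fix $\xi^*\in\partial F_0(x_0^*)$, and let $f$ and $\Gamma$ be the corresponding Bregman function and modulus. Let $X_1$ and $Y$ be infinite-dimensional Hilbert spaces, and put $X=X_0\times X_1$. We consider

$$\min_{x=(x_0,x_1)\in X}\ \max_{y\in Y}\ \langle Kx,y\rangle+f(x_0).\tag{3.1}$$

This is the normalized form of (1.1) for $F(x)=F_0(x_0)-\langle\xi^*,x_0\rangle$ and $G(y)=\langle K(x_0^*,0),y\rangle$. Thus $F_0$ is the only nonlinear term, and $0$ is a saddle point of (3.1) for every $K$.

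We call $F_0$ *degenerate* at $(x_0^*,\xi^*)$ if $\xi^*\notin\operatorname{icr}\partial F_0(x_0^*)$ or $x_0^*\notin\operatorname{icr}\partial F_0^*(\xi^*)$.

### 3.1. The general case

**Theorem 3.1.** *Let $\sigma>0$ and $N_1,N_2$ with (2.1) be given. Suppose that*

(a) *$F_0$ is degenerate at $(x_0^*,\xi^*)$, or*

(b) *$\Gamma(t)\ge t\exp(|\log t|^{3/4})$ for all sufficiently small $t>0$.*

*Then there are a compact operator $K$ and an initial point such that, in the iteration (2.2) for (3.1), neither $\{x^k\}$ nor $\{y^k\}$ converges strongly.*

**Remark 3.2.** Condition (b) can hold for a differentiable, strictly convex function of one variable. Let $f(a)=a^2$ for $a\le0$ and $f(a)=a^4$ for $a\ge0$. The pair $a=t^{1/4}$, $b=-2t^{1/2}$ shows that $\Gamma(t)\ge2t^{3/4}$ for $t\le1/4$.

The proof has three steps. We extract from $f$ a sequence of vectors with negative consecutive pairings, build $K$ from them, and then follow the iteration through a quarter turn.

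For $j\ge1$ put $\theta_j=2^{-j^2}$. Write $f_j=f^*$ for odd $j$ and $f_j=f$ for even $j$.

**Lemma 3.3.** *Under (a) or (b), there are $h_j\in X_0$ with $\|h_j\|\le1$ and $\gamma_j:=-\langle h_j,h_{j+1}\rangle>0$ such that*

$$\gamma_{j+1}\le32\gamma_j,\qquad f_j(h_j)\le\theta_{j+2}\gamma_j,\qquad|\langle h_j,h_l\rangle|\le4\gamma_j\quad(l>j,\ l-j\text{ odd}).\tag{3.2}$$

*Proof.* (a) Let $\xi^*\notin\operatorname{icr}\partial F_0(x_0^*)$. The zero set of $f^*$ is $\partial F_0(x_0^*)-\xi^*$. Hence there is $b$ with $\|b\|\le1$, $f^*(b)=0$ and $f^*(-tb)>0$ for all $t>0$. For odd $j$ put $h_j=b$. For even $j$, the definition of $f^*$ provides $h_j$ with

$$f(h_j)<-\theta_{j+2}\langle h_j,b\rangle.$$

This inequality persists when $h_j$ is multiplied by a factor in $]0,1]$. We may therefore arrange that $\|h_j\|\le1$ and that $-\langle h_j,b\rangle$ is non-increasing along even $j$. Then (3.2) holds. If instead $x_0^*\notin\operatorname{icr}\partial F_0^*(\xi^*)$, exchange $f$ with $f^*$ and odd with even.

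(b) Put $t_j=\exp(-(j+j_0)^3)$ and $\Gamma_j=\Gamma(t_{j+1})$. If $j_0$ is large, then for all $j\ge1$

$$\frac{t_j}{\Gamma_j}\le\exp\big(3(j+j_0+1)^2-(j+j_0+1)^{9/4}\big)\le\frac{\theta_{j+2}}{32}.$$

The sets $S_j=\{h:\|h\|\le1,\ f_j(h)\le t_j\}$ are convex and weakly compact, and $0\in S_{j+2}\subset S_j$. By the definition of $\Gamma$ and the Fenchel-Young inequality,

$$-\Gamma(t_j)\le\langle h,h'\rangle\le2t_j\qquad(h\in S_j,\ h'\in S_{j+1}).\tag{3.3}$$

Choose $c_j\in S_j$ and $c_j'\in S_{j+1}$ with $-\langle c_j,c_j'\rangle\ge\Gamma_j/2$. Starting from $w_1=0$, define recursively $h_j=(w_j+c_j)/2\in S_j$, and let $w_{j+1}$ maximize $-\langle h_j,\cdot\rangle$ over $S_{j+1}$. Denote the maximum by $m_j$. By (3.3),

$$m_j\ge-\langle h_j,c_j'\rangle\ge\frac{\Gamma_j}4-t_j\ge\frac{\Gamma_j}8\ge4t_j,\qquad\gamma_j\ge\frac{m_j}2-t_j\ge\frac{m_j}4\ge\frac{\Gamma_j}{32}.$$

It follows that $\gamma_{j+1}\le\Gamma_j\le32\gamma_j$ and $f_j(h_j)\le t_j\le\theta_{j+2}\gamma_j$. If $l>j$ and $l-j$ is odd, then $h_l\in S_{j+1}$, so $|\langle h_j,h_l\rangle|\le\max\{m_j,2t_j\}\le4\gamma_j$. ∎

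We regard $X_0$, $X_1$ and $Y$ as subspaces of $\mathcal H$. For (3.1) we have $\phi(z)=f(x_0)$, and $\phi^*=f^*$ on $X_0$. In the rest of this subsection, the constants in $O(\cdot)$ depend only on $\sigma$ and $\|N\|$.

**Lemma 3.4.** *Under (a) or (b), there are a compact $K$, an $N$-orthonormal sequence $\{e_j\}$, vectors $v_j,s_j\in\mathcal H$ and numbers $0<r_j\le2^{-j}$ with the following properties.*

(i) *$e_j\in Y$ for odd $j$ and $e_j\in X_1$ for even $j$. Moreover, $v_j=e_j+O(2^{-j})$ and $s_j=O(2^{-j})$.*

(ii) *$Bv_j+s_j=-r_jNe_{j+1}+O(2^{-j}r_j)$ and $Be_{j+1}=r_jNe_j+O(2^{-j}r_j)$.*

(iii) *If $a=\lambda v_j+\mu e_{j+1}$ and $b=\lambda's_j$ with $\lambda,\lambda',\mu\in[0,1]$, then $\langle a,b\rangle=0$ and $\phi(a)+\phi^*(b)\le2^{-j}r_j$.*

*Proof.* Put $g_j=\theta_jh_j$ and $r_j=-\langle g_j,g_{j+1}\rangle=\theta_j\theta_{j+1}\gamma_j$. Let $J_j=\{j+3,j+5,\dots\}$. From (3.2) we obtain

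$$r_{j+1}\le2\cdot16^{-j}r_j,\qquad f_j(g_j)\le2^{-j}r_j,\qquad\sum_{l\in J_j}2^l|\langle g_j,g_l\rangle|\le4r_j\sum_{l\in J_j}\frac{2^l\theta_l}{\theta_{j+1}}\le2^{-j}r_j.\tag{3.4}$$

Choose an $N$-orthonormal system $e_1,e_1',e_2,e_2',\dots$ with $e_j,e_j'\in Y$ for odd $j$ and $e_j,e_j'\in X_1$ for even $j$. Define the linear functionals

$$\zeta_j(z)=\langle Nz,e_j\rangle,\qquad\eta_j(z)=2^j\langle Nz,e_j'\rangle.$$

They depend only on $y$ for odd $j$ and only on $x$ for even $j$. Hence the following expression is bilinear in $(x,y)$:

$$\langle Kx,y\rangle=\sum_{j\ge1}(-1)^jr_j\zeta_j(\zeta_{j+1}-\eta_{j+1})+\sum_{j\text{ odd}}\eta_j\Big(\sum_{l>j,\ l\text{ even}}\langle g_j,g_l\rangle\eta_l-\langle g_j,x_0\rangle\Big).\tag{3.5}$$

Since $\|g_j\|\le\theta_j$, it defines $K$ as a series of rank-one operators with summable norms. Thus $K$ is compact.

For odd $j$ let $\tilde g_j=0$ and $s_j=g_j$. For even $j$ let $s_j=0$, and let $\tilde g_j$ be $g_j$ minus its $N$-orthogonal projection onto $X_1$. In the even case, $\tilde g_j$ has $X_0$-component $g_j$ and $\|\tilde g_j\|\le\|g_j\|_N$. Put

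$$v_j=e_j+2^{-j}e_j'+\tilde g_j.$$

Then (i) holds. The $X_0$-component of $a$ in (iii) is $0$ for odd $j$ and $\lambda g_j$ for even $j$, so (iii) follows from (3.4).

For (ii), observe that $\zeta_i(v_j)=\eta_i(v_j)$ equals $1$ if $i=j$ and $0$ otherwise. Insert $v_j$ into (3.5). The term with index $j-1$ in the first sum vanishes, and the two terms containing $\eta_{j+1}$ cancel because $\langle g_j,g_{j+1}\rangle=-r_j$. For even $j$, the terms of the second sum with odd index below $j$ also vanish. What remains is

$$\begin{aligned}\langle Kx,v_j\rangle&=-r_j\zeta_{j+1}+\sum_{l\in J_j}\langle g_j,g_l\rangle\eta_l-\langle g_j,x_0\rangle&&(j\text{ odd}),\\-\langle Kv_j,y\rangle&=-r_j\zeta_{j+1}+\sum_{l\in J_j}\langle g_j,g_l\rangle\eta_l&&(j\text{ even}).\end{aligned}$$

In both cases this means

$$Bv_j+s_j=-r_jNe_{j+1}+\sum_{l\in J_j}2^l\langle g_j,g_l\rangle Ne_l'.$$

When $e_{j+1}$ is inserted, only the first sum in (3.5) contributes, and

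$$Be_{j+1}=r_jNe_j-r_{j+1}N(e_{j+2}-2^{j+2}e_{j+2}').$$

Now (3.4) gives (ii). ∎

**Lemma 3.5.** *Let $K$ be as in Lemma 3.4. For all large $j$ there is $n_j\ge1$ with*

$$\|\mathcal T^{n_j}(e_j,e_j)-(e_{j+1},e_{j+1})\|_{\mathcal M}=O(2^{-j/2}).$$

*Proof.* Put $\omega=\sigma r_j=O(2^{-j})$ and $n=n_j=\lfloor\pi/(2\omega)\rfloor-1$. We compare $u^k=\mathcal T^k(e_j,e_j)$ with

$$\tilde u^k=(\tilde z^k,\tilde z^k-\sigma\tilde q^k),\qquad\tilde z^k=\cos(k\omega)v_j+\sin(k\omega)e_{j+1},\qquad\tilde q^k=\cos(k\omega)s_j.$$

Let $1\le k\le n$. The quantities (2.5) for the pair $(\tilde u^{k-1},\tilde u^k)$ are $\tilde q^k$ and

$$\tilde p^k=2\tilde z^k-\tilde z^{k-1}-\sigma(\tilde q^k-\tilde q^{k-1}),\qquad\tilde\delta^k=N(\tilde z^k-\tilde z^{k-1})+\sigma(B\tilde z^k+\tilde q^{k-1}).$$

By Taylor's formula and Lemma 3.4 (i), (ii),

$$\begin{aligned}\tilde z^k-\tilde z^{k-1}&=\omega\big(\cos(k\omega)e_{j+1}-\sin(k\omega)e_j\big)+O(2^{-j}\omega),\\\sigma(B\tilde z^k+\tilde q^k)&=-\omega N\big(\cos(k\omega)e_{j+1}-\sin(k\omega)e_j\big)+O(2^{-j}\omega).\end{aligned}$$

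In addition, $\tilde q^k-\tilde q^{k-1}=O(2^{-j}\omega)$, and the second differences of $\tilde z^k$ are $O(\omega^2)$. Hence

$$\tilde\delta^k=O(2^{-j}\omega),\qquad\tilde p^k=\tilde z^{k+1}+O(2^{-j}\omega).\tag{3.6}$$

Let $p^k,q^k$ belong to the true step $(u^{k-1},u^k)$. Since $\mathcal T0=0$ and $\|u^0\|_{\mathcal M}=1$, we have $\|z^k\|\le1$ and $\|q^k\|\le2/\sigma$. Because $(k+1)\omega\le\pi/2$, Lemma 3.4 (iii) applies to $(\tilde z^{k+1},\tilde q^k)$. With the Fenchel-Young inequality it gives

$$\begin{aligned}\langle p^k-\tilde z^{k+1},q^k-\tilde q^k\rangle&=\phi(p^k)+\phi^*(q^k)-\langle p^k,\tilde q^k\rangle-\langle\tilde z^{k+1},q^k\rangle\\&\ge-\phi^*(\tilde q^k)-\phi(\tilde z^{k+1})\ge-2^{-j}r_j.\end{aligned}$$

Apply (2.6) to the difference of the two steps and use (3.6):

$$\begin{aligned}\|u^k-\tilde u^k\|_{\mathcal M}^2-\|u^{k-1}-\tilde u^{k-1}\|_{\mathcal M}^2&\le-2\sigma\langle p^k-\tilde p^k,q^k-\tilde q^k\rangle-2\langle\tilde\delta^k,z^k-\tilde z^k\rangle\\&\le O(2^{-j}\omega).\end{aligned}$$

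As $n\omega\le\pi/2$ and $u^0-\tilde u^0=O(2^{-j})$, summation yields $\|u^n-\tilde u^n\|_{\mathcal M}^2=O(2^{-j})$. Finally, $|n\omega-\pi/2|\le2\omega$ implies $\tilde u^n=(e_{j+1},e_{j+1})+O(\omega)$. ∎

*Proof of Theorem 3.1.* Choose $m$ so large that Lemma 3.5 applies for all $j\ge m$ and the corresponding errors sum to at most $1/2$. Start at $u^0=(e_m,e_m)$ and put $k_j=n_m+\dots+n_{j-1}$. Since $\mathcal T$ is non-expansive for $\|\cdot\|_{\mathcal M}$,

$$\|u^{k_j}-(e_j,e_j)\|_{\mathcal M}\le\tfrac12\qquad(j\ge m).$$

Subtract $(e_j,e_j)$ from both members of the pair $(u^{k_j},u^{k_j+1})$. The resulting pair has $\delta=-\sigma Be_j$, so (2.7) gives

$$\|z^{k_j+1}-e_j\|_N\le\tfrac12+\sigma\|Be_j\|.$$

Here $Be_j\to0$, while the $e_j$ have mutual $N$-distance $\sqrt2$. The even indices show that $\{x^k\}$ is not a Cauchy sequence, and the odd indices show the same for $\{y^k\}$. ∎

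### 3.2. Semialgebraic and indicator functionals

For the following classes, the hypotheses of Theorems 2.3 and 3.1 are complementary.

**Theorem 3.6.** *Suppose that $X_0=\mathbf R^d$ and $F_0$ has a semialgebraic epigraph, or that $F_0=\mathcal I_C$ for a closed convex set $C$ and $\xi^*=0$. Fix $\sigma>0$ and $N_1,N_2$ with (2.1). Then the following are equivalent:*

(i) *$F_0$ is balanced at $(x_0^*,\xi^*)$.*

(ii) *The iteration (2.2) for (3.1) converges strongly for every bounded $K$ and every $u^0$.*

(iii) *Its primal iterates converge strongly for every compact $K$ and every $u^0$.*

*In the indicator case, these statements hold if and only if $x_0^*\in\operatorname{icr}C$.*

*Proof.* The zero functional is balanced, so (i) implies (ii) by Theorem 2.3 and Proposition 2.8. Clearly (ii) implies (iii). It remains to show that Theorem 3.1 applies when (i) fails.

In the semialgebraic case, $\Gamma$ is semialgebraic by the Tarski-Seidenberg theorem. A semialgebraic function on $]0,1[$ either vanishes near $0$ or is asymptotic to $ct^\beta$ as $t\to0$, with $c\ne0$ and $\beta$ rational [15]. If (i) fails, then $\Gamma(t)\sim ct^\beta$ with $c>0$ and $\beta<1$, so (b) holds.

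In the indicator case, $\partial F_0^*(0)=C$. If $x_0^*\in\operatorname{icr}C$, then (i) holds by Example 2.12. Otherwise (a) holds. ∎

For general functionals, no weaker growth bound on $\Gamma$ can replace $O(t)$ in Theorem 2.3.

**Proposition 3.7.** *Let $W(t)/t\to\infty$ as $t\to0$. There is a function on $\mathbf R$ which is degenerate at $(0,0)$ and whose modulus there satisfies $\Gamma(t)\le W(t)$ for all small $t$.*

*Proof.* Choose $t_n>0$ with $t_{n+1}\le t_n/2$ and $W(t)\ge(n+2)t$ on $]0,t_n]$. The function $w(t)=\sum_{n\ge1}\min\{t,t_n\}$ is continuous, concave and strictly increasing on $[0,t_1]$. It satisfies $t\le w(t)\le W(t)$ on $]0,t_1]$, and $w(t)/t\to\infty$.

Let $f(a)=-a$ for $a\le0$, let $f=w^{-1}$ on $[0,w(t_1)]$, and let $f=\infty$ elsewhere. Then $f$ is convex and $\partial f(0)=[-1,0]$, so $f$ is degenerate at $(0,0)$. If $f(a)\le t\le t_1$, then $|a|\le w(t)$. Hence $\Gamma(t)\le W(t)$. ∎

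## 4. Application to total-variation problems

Let $\Omega$ be countable, let $Y=\ell^2(\Omega;\mathbf R^d)$, and let $\alpha_n\ge\underline\alpha>0$ for $n\in\Omega$. We consider

$$\min_{x\in X}\ F(x)+\sum_{n\in\Omega}\alpha_n|(Kx)_n|.\tag{4.1}$$

Its saddle-point form is (1.1) with $G=\mathcal I_{\{|y_n|\le\alpha_n\text{ for all }n\}}$. For $\Omega=\mathbf Z^d$ and the forward difference gradient $K=\nabla$, the penalty is the discrete total variation of [8] on an infinite grid. The range of $\nabla$ is then not closed. As in Theorem 2.1, the existence of a saddle point is an assumption in what follows.

### 4.1. Strict complementarity

The inclusion $v\in\partial G(y)$ means that $|y_n|\le\alpha_n$ and $y_n\cdot v_n=\alpha_n|v_n|$ for all $n$. We call $(y,v)$ *strictly complementary at $n$* if $|y_n|<\alpha_n$ or $v_n\ne0$.

The Bregman function of $G^*$ at $(v,y)$ is

$$\psi(b)=\sum_n\psi_n(b_n),\qquad\psi_n(b_n)=\alpha_n|v_n+b_n|-y_n\cdot(v_n+b_n)\ge0.$$

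As in the analysis of iterative thresholding [7, 13], we separate finitely many active indices from the rest. Since $y\in\ell^2$, the set $\Lambda=\{n:|y_n|=\alpha_n\}$ is finite, and there is $\vartheta<1$ with $|y_n|\le\vartheta\alpha_n$ outside $\Lambda$. For these indices $v_n=0$, so

$$(1-\vartheta)\alpha_n|b_n|\le\psi_n(b_n)\le2\alpha_n|b_n|\qquad(n\notin\Lambda).\tag{4.2}$$

**Proposition 4.1.** *If $(y,v)$ is strictly complementary at every $n$, then $G$ is balanced at $(y,v)$. Otherwise $G$ is degenerate there. In particular, the equivalence of (i)–(iii) in Theorem 3.6 also holds for $F_0=G$ and for $F_0=G^*$.*

*Proof.* Assume strict complementarity and let $n\in\Lambda$. Then $v_n\ne0$ and $y_n=\alpha_n\nu$ with $\nu=v_n/|v_n|$. For $|b_n|\le|v_n|/2$,

$$\psi_n(b_n)=\alpha_n\frac{|b_n|^2-(\nu\cdot b_n)^2}{|v_n+b_n|+\nu\cdot(v_n+b_n)}.$$

The denominator lies in $[|v_n|,3|v_n|]$, so $\psi_n(-b_n)\le3\psi_n(b_n)$. Together with (4.2), this shows that $G^*$ is quasi-even. By Proposition 2.8, $G$ is balanced.

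If $|y_n|=\alpha_n$ and $v_n=0$ for some $n$, let $b$ have the single non-zero entry $b_n=y_n$. Then $\partial G(y)$ contains $v+b$, but it contains no $v-tb$ with $t>0$. The last claim now follows from Theorems 2.3 and 3.1. ∎

In finite dimensions, non-degeneracy is known to be generic under linear perturbations [14]. A similar statement holds here with respect to the weights. It covers, for instance, $F(x)=\frac12\|Ax-c\|^2$ with any bounded linear $A$.

**Theorem 4.2.** *Let $X$ be separable, let $K$ be bounded, and let $F$ be balanced at every point of the graph of $\partial F$. Let the weights $\alpha_n$ be independent random variables with atomless distributions on $[\underline\alpha,\infty[$. Then almost surely the following holds: if (4.1) has a saddle point, the iteration (2.2) converges strongly for all $\sigma>0$, all $N_1,N_2$ with (2.1) and all $u^0$.*

*Proof.* Let $E$ be the set of weight sequences for which a saddle point exists. Let $E_n\subset E$ be the set for which some saddle point $(x,y)$ makes $(y,Kx)$ strictly complementary at $n$. Both sets are projections of Borel subsets of the Polish space $[\underline\alpha,\infty[^\Omega\times X\times Y$. They are therefore analytic, and hence universally measurable [19].

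Let $\alpha\in E\setminus E_n$, with saddle point $(x,y)$. Then $(Kx)_n=0$. If $\alpha_n$ is increased, $(x,y)$ remains a saddle point and becomes strictly complementary at $n$. Thus each line in the $n$th coordinate direction meets $E\setminus E_n$ at most once. By Fubini's theorem, $\bigcup_n(E\setminus E_n)$ is a null set.

Now let $\alpha\in\bigcap_nE_n$. Take any saddle point, with finite active set $\Lambda$. For each $n\in\Lambda$ take a further saddle point which is strictly complementary at $n$. The average $(x,y)$ of these finitely many points is again a saddle point.

Suppose that $|y_n|=\alpha_n$. By strict convexity of the Euclidean ball, all averaged points have the same dual entry $y_n$, and in particular $n\in\Lambda$. Their entries $(Kx)_n$ are non-negative multiples of $y_n$, and at least one is non-zero. So the average is strictly complementary at every $n$. Proposition 4.1 and Theorem 2.3 complete the proof. ∎

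### 4.2. Total-variation denoising with arbitrary weights

Theorem 3.1 concerns a suitably chosen operator. For a particular $K$, degeneracy may be harmless. This is the case for the denoising problem of [8] on the infinite grid.

**Theorem 4.3.** *Let $d\ge2$, $\Omega=\mathbf Z^d$, $X=\ell^2(\Omega)$, $K=\nabla$ and $F(x)=\frac12\|x-c\|^2$. Let $\alpha_n\ge\underline\alpha>0$ be arbitrary, and suppose that (4.1) has a saddle point. If (2.1) holds with $N_2=I$, then the iteration (2.2) converges strongly.*

*Proof.* Normalize the problem at a saddle point with active set $\Lambda$. Let $Q$ be the orthogonal projection of $Y$ onto the sequences supported in $\Lambda$. It has finite rank. Write $q^k=(a^k,b^k)$. The primal component of $p^k$ equals $a^k$, so (2.10) gives

$$\sum_k\big(\|u^{k-1}-u^k\|_{\mathcal M}^2+\|a^k\|^2+\psi(b^k)\big)<\infty.$$

By (2.8), the sequences $z^k-p^k$ and $Bz^k+q^k$ are square summable. Hence so are $x^k$, $K^*y^k$ and $b^k$. By (4.2), $\sum_k\|(I-Q)b^k\|<\infty$.

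Put $\tau=1/(4d)$ and $S=I-\tau KK^*$, so that $0\le S\le I$. Since $N_2=I$, for $k\ge1$ we have

$$y^{k+1}=y^k+\sigma Kx^{k+1}-\sigma b^k=Sy^k+Kw^k-\sigma b^k,\tag{4.3}$$

where $w^k=\sigma x^{k+1}+\tau K^*y^k$ is square summable. Let $P$ be the orthogonal projection onto the closure of the range of $K$. It commutes with $S$, and $S^jP\to0$ pointwise.

Both $L=K$ and $L=PQ$ satisfy

$$\|L^*S^jL\|\le\frac C{j+1}\qquad(j\ge0).$$

For $L=K$, this follows from the spectral theorem and the bound $s(1-s)^j\le1/(j+1)$ on $[0,1]$. For $L=PQ$, note that $PS^j$ is a Fourier multiplier. Its symbol at $\beta\in[-\pi,\pi]^d\setminus\{0\}$ has norm

$$\Big(1-\frac1d\sum_{i=1}^d\sin^2\frac{\beta_i}2\Big)^j\le\exp\Big(-\frac{j|\beta|^2}{d\pi^2}\Big).$$

The matrix entries of $PS^j$ are thus $O((j+1)^{-d/2})$. This suffices because $\Lambda$ is finite and $d\ge2$.

Hilbert's double series inequality now gives, for both operators and all finite sequences $\{v_i\}_{i\ge0}$,

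$$\Big\|\sum_iS^iLv_i\Big\|^2\le C\sum_{i,j}\frac{\|v_i\|\|v_j\|}{i+j+1}\le\pi C\sum_i\|v_i\|^2.$$

Apply $P$ to (4.3), iterate from an index $m$, and split $b^k=Qb^k+(I-Q)b^k$. With $C'$ independent of $m$, this yields

$$\limsup_{k\to\infty}\|Py^k\|\le C'\Big(\sum_{k\ge m}\big(\|w^k\|^2+\|b^k\|^2\big)\Big)^{1/2}+\sigma\sum_{k\ge m}\|(I-Q)b^k\|.$$

Letting $m\to\infty$ shows that $Py^k\to0$.

On the other hand, (4.3) gives $(I-P)y^k=(I-P)\big(y^1-\sigma\sum_{1\le i<k}b^i\big)$. This is the sum of a strongly convergent sequence and a sequence in the finite-dimensional range of $(I-P)Q$. It converges weakly by Theorem 2.1, and therefore strongly. Since $x^k\to0$ and $q^k\to0$, both $z^k$ and $\bar z^k=z^k-\sigma q^k$ converge strongly. ∎

## 5. Conclusions

The weak convergence theorem of Bredies and Sun holds with norm convergence when both functionals are balanced at one saddle point. The algorithm and the admissible preconditioners are unchanged. For the classes in Theorem 3.6 and Proposition 4.1, balancedness is also necessary for strong convergence in (3.1) for all coupling operators.

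We do not have an exact criterion for arbitrary convex functionals. A non-degenerate functional for which $\Gamma(t)/t$ is unbounded, but which fails condition (b) of Theorem 3.1, is covered by neither theorem. It also remains open which operators tolerate a failure of strict complementarity, as the lattice gradient does in Theorem 4.3.
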